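\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rdp}{\mathrm{rdp}}
\newcommand{\hier}{\mathrm{hier}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\tf}{\mathrm{tf}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Dyadic CART Matches Total Variation Denoising\\ and Trend Filtering at Every Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Goswami proposed Dyadic CART as a linear time alternative to total variation denoising (TVD) and trend filtering. They showed that it reproduces the risk bounds known for these convex estimators on several function classes. We compare the risks themselves, one signal at a time. For every image on a square lattice of dyadic side length, we prove that the risk of Dyadic CART with one fixed penalty is at most a polylogarithmic factor times the risk of TVD. This holds even if TVD is tuned by an oracle who sees both the data and the truth. The same is true for univariate trend filtering of every order. The reverse comparison fails by a polynomial factor, and our example shows that TVD does not adapt to intrinsic dimension, which answers a question of the same authors. The main step is a lower bound on the risk of TVD at an arbitrary image. It shows that the level curves of the estimate cannot bend without fluctuating.
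\end{abstract}

\section{Introduction}

Spatially inhomogeneous signals are commonly estimated by penalizing the $\ell_1$ norm of a discrete derivative. For images this gives total variation denoising \cite{ROF}. For sequences it gives trend filtering \cite{KKBG,Tib}, a discrete relative of locally adaptive regression splines \cite{MvdG}. A second approach is to optimize over decision trees, as in the Dyadic CART estimator of Donoho \cite{Don}.

Chatterjee and Goswami \cite{CG} argued that the second approach can replace the first. They showed that Dyadic CART is computable in linear time and is nearly minimax on the bounded variation classes for which the convex methods were designed. They also showed that it attains nearly parametric rates under weaker assumptions. This evidence is a comparison of upper bounds on particular classes. It leaves open whether there are other signals on which a well tuned convex estimator is far more accurate than any tree. Images with curved edges are natural candidates, since the level sets of TVD are not restricted to rectangles.

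We show that there are no such signals, up to logarithmic factors.

\begin{itemize}
\item \textbf{Total variation denoising in two dimensions.} At every image, the risk of Dyadic CART is at most a polylogarithmic factor times that of TVD with its best tuning parameter (Theorem~\ref{thm:tv}). This is our main result. Any risk bound for TVD, on any class of images, is therefore also a risk bound for Dyadic CART.

\item \textbf{Trend filtering.} The same comparison holds for trend filtering of every order. The factor is $\log^3 n$ against the best deterministic tuning (Theorem~\ref{thm:tf}).

\item \textbf{Intrinsic dimension.} It was left open in \cite{CG} whether TVD, like Dyadic CART, adapts to signals that depend on only some of the coordinates. It does not, in any dimension $d\ge2$ and under any tuning (Theorem~\ref{thm:dim}).
\end{itemize}

Worst case upper bounds for TVD appear in \cite{HR,SWT}, and bounds for piecewise constant images in \cite{CG2,OvdG1}. A lower bound for the constrained estimator at a two piece image is proved in \cite{CG2}. More recently, \cite{Zha} studies elementwise errors and level sets of planar TVD, and \cite{CGh} gives a min-max formula for TVD on any graph. Adaptive bounds for trend filtering are in \cite{GLCS,OvdG2}, and oracle inequalities for optimal trees under random design are in \cite{XGT}. We know of no earlier lower bound that ties the risk of TVD to the tree complexity of an arbitrary signal. A precedent for a comparison at every signal is the one between ridge and principal component regression in \cite{DFKU}. There both estimators are linear and their risks are explicit.

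\subsection{Problem Setting and Definitions}

Let $L_{d,n}=\{1,\dots,n\}^d$ with $n\ge2$, and let $N=n^d$. We observe
\[
y=\theta^*+\sigma Z,
\]
where $\theta^*\in\R^{L_{d,n}}$ is arbitrary and $Z$ has independent standard Gaussian entries. We write $\|\cdot\|$ for the Euclidean norm, and $\|f\|_S$ for the norm of $f$ restricted to $S$. The risk of $\hat\theta$ is $\E\|\hat\theta-\theta^*\|^2$.

A partition of $L_{d,n}$ into rectangles is \emph{hierarchical} if it arises by repeatedly cutting one rectangle in two along a coordinate. It is a \emph{recursive dyadic partition} if every cut is made at the midpoint. Let $k^{(r)}_{\hier}(\theta)$ and $k^{(r)}_{\rdp}(\theta)$ be the smallest size of a partition of the respective kind such that $\theta$ is a polynomial of degree at most $r$ on each cell.

The letters $C,c$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on parameters.

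\subsection{Description of Estimators}

For $\mathsf a\in\{\rdp,\hier\}$ define
\[
\hat\theta^{(r)}_{\mathsf a}=\argmin_\theta\big\{\|y-\theta\|^2+\tau\,k^{(r)}_{\mathsf a}(\theta)\big\},\qquad \tau=C_{r,d}\,\sigma^2\log N .
\]
These are Dyadic CART and the Optimal Regression Tree (ORT) of order $r$. By \cite[Theorem 2.1]{CG}, the constant in $\tau$ can be fixed so that for all $\theta^*$,
\begin{equation}\label{eq:oracle}
\E\|\hat\theta^{(r)}_{\mathsf a}-\theta^*\|^2\le C_{r,d}\inf_\theta\big\{\|\theta-\theta^*\|^2+\sigma^2k^{(r)}_{\mathsf a}(\theta)\log N\big\}.
\end{equation}
We use this penalty throughout.

Let $\nabla_e\theta$ be the difference of $\theta$ across an edge $e$ of the lattice graph, and let $\TV(\theta)=\sum_e|\nabla_e\theta|$. For $d=1$, let $\Delta^{(r)}$ be the $r$th order difference operator. The convex estimators are
\[
\hat\theta_{\tv,\lambda}=\argmin_\theta\big\{\tfrac12\|y-\theta\|^2+\lambda\TV(\theta)\big\},\qquad
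\hat\theta^{(r)}_{\tf,\lambda}=\argmin_\theta\big\{\tfrac12\|y-\theta\|^2+\lambda\|\Delta^{(r)}\theta\|_1\big\}.
\]
We allow $\lambda\in[0,\infty]$, where $\lambda=\infty$ gives the projection onto the null space of the penalty. Every constrained version of these estimators is a point on the corresponding path.

Sections~\ref{sec:tv}--\ref{sec:dim} state our results, and Section~\ref{sec:disc} discusses their limits. The proofs are in Section~\ref{sec:proofs}, with two auxiliary lemmas in Section~\ref{sec:aux}.

\section{Results for Total Variation Denoising in Two Dimensions}\label{sec:tv}

Define the ideal tree risk
\[
\Phi(\theta^*)=\min_\theta\big\{\|\theta-\theta^*\|^2+\sigma^2k^{(0)}_{\rdp}(\theta)\big\}.
\]
It is the risk of averaging the data over the best nonrandom recursive dyadic partition.

\begin{theorem}\label{thm:tv}
Let $d=2$ and let $n$ be a power of two. There is an absolute constant $C$ such that for every $\theta^*\in\R^{L_{2,n}}$ and every $\sigma>0$,
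\begin{equation}\label{eq:main}
\Phi(\theta^*)\le C(\log N)^C\;\E\inf_{\lambda}\|\hat\theta_{\tv,\lambda}-\theta^*\|^2 .
\end{equation}
Consequently,
\[
\E\|\hat\theta^{(0)}_{\rdp}-\theta^*\|^2\le C(\log N)^C\;\E\inf_{\lambda}\|\hat\theta_{\tv,\lambda}-\theta^*\|^2 ,
\]
and the same bound holds for ORT.
\end{theorem}

The infimum is inside the expectation. The theorem therefore covers every data driven choice of $\lambda$, as well as the ideally tuned constrained estimator. Nothing is assumed about the amplitude, smoothness or geometry of $\theta^*$.

Inequality \eqref{eq:main} also reduces lower bounds for TVD to deterministic approximation questions. Here is one example.

\begin{corollary}\label{cor:smooth}
Let $f\in C^1([0,1]^2)$ have both partial derivatives nonzero at some point. Let $\theta^*_{ij}=f(i/n,j/n)$ and fix $\sigma$. Then, for $n$ a power of two,
\[
\frac1N\,\E\inf_\lambda\|\hat\theta_{\tv,\lambda}-\theta^*\|^2\ge \frac{c_{f,\sigma}}{N^{1/2}(\log N)^{C}} .
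\]
\end{corollary}

By the upper bound of \cite{HR}, the exponent $1/2$ is exact. Thus TVD converges at its worst case rate at every such smooth function. This agrees with the simulation of a smooth bump in \cite{CG}, where TVD and Dyadic CART had nearly equal empirical exponents.

Let us outline the proof of Theorem~\ref{thm:tv} for large $\lambda$.

\begin{itemize}
\item \emph{A tree from level curves.} We first show that any array is well approximated by a dyadic tree whose size is controlled by how often its level curves bend. The tree never cuts across a level curve that spans the current cell. This rule is borrowed from binary space partitions of disjoint segments \cite{PY}.

\item \emph{Bends must fluctuate.} We then show that every bend costs risk. A bent curve can be moved at no cost in length, and the noise in the swept region may favour the move. The difficulty is that the curve has already adapted to the noise at all finer scales. The gain from doing so can be a power of $\log N$ larger than the noise in the swept region (see \cite{LS,DW}). We therefore move the curve only slightly and let it adapt again in its new position. In distribution, it recovers almost all of its gain. Comparisons of this kind go back to the work of Aizenman and Wehr \cite{AW} on the random field Ising model.
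\end{itemize}

For small $\lambda$ the curves need not be regular. There we compare the estimator with a translate of itself.

\section{Results for Trend Filtering of All Orders}

\begin{theorem}\label{thm:tf}
Let $d=1$ and $1\le r<n$. For every $\theta^*\in\R^n$,
\begin{align*}
\E\|\hat\theta^{(r-1)}_{\hier}-\theta^*\|^2&\le C_r(\log n)^2\,\inf_\lambda\E\|\hat\theta^{(r)}_{\tf,\lambda}-\theta^*\|^2,\\
\E\|\hat\theta^{(r-1)}_{\rdp}-\theta^*\|^2&\le C_r(\log n)^3\,\inf_\lambda\E\|\hat\theta^{(r)}_{\tf,\lambda}-\theta^*\|^2 .
\end{align*}
The infimum may be moved inside the expectation at the cost of one more factor $\log n$.
\end{theorem}

This case is much easier. The degrees of freedom formula of \cite{TT} bounds the expected number of knots of the fit by its risk. A related use of that formula, to bound the sparsity of the Lasso, appears in \cite{BZ}. In two dimensions the formula counts connected regions of constancy. That count does not control how many rectangles are needed to describe them.

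\section{Adaptation to Intrinsic Dimension}\label{sec:dim}

\begin{theorem}\label{thm:dim}
Let $d\ge2$ and $\theta^*(x)=\sigma\I\{x_1=1\}$. Then
\[
\E\inf_\lambda\|\hat\theta_{\tv,\lambda}-\theta^*\|^2\ge c_d\,\sigma^2n^{d-1},
\qquad
\E\|\hat\theta^{(0)}_{\rdp}-\theta^*\|^2\le C_d\,\sigma^2(\log n)^2 .
\]
\end{theorem}

Consider the arrays that depend only on the first $s<d$ coordinates and have total variation at most $\sigma n^{d-1}$. The signal above is one of them. By \cite{CG}, the risk of Dyadic CART on this class is, up to logarithms, at most $\sigma^2n^{d/3}$ for $s=1$ and $\sigma^2n^{d-1-(d-s)/2}$ for $s\ge2$. The worst case risk of TVD remains of order at least $\sigma^2n^{d-1}$, the rate for $s=d$. In particular, the roles of the two estimators in Theorem~\ref{thm:tv} cannot be exchanged.

\section{Discussion}\label{sec:disc}

\subsection{Logarithmic Factors and Assumptions}
The power of $\log N$ that our proof gives in Theorem~\ref{thm:tv} is large. The theorem compares rates of convergence and says little about images of moderate size. We take $n$ to be a power of two so that dyadic cuts are exact. Gaussian noise is used through concentration and change of measure. The penalty is the anisotropic total variation of \cite{CG,HR,SWT}. We use that all monotone lattice paths between two points have the same length, and we make no claim about isotropic penalties.

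\subsection{Higher Dimensions}
We do not know whether Theorem~\ref{thm:tv} holds for $d\ge3$. Both the tree construction and the deformation of level sets use that boundaries in the plane are curves.

\section{Proofs}\label{sec:proofs}

By scaling we take $\sigma=1$. Each convex estimator has the same mean as $y$. Its squared error is therefore at least $(\sum_vZ_v)^2/N$ for every $\lambda$, so all the risks in Theorems~\ref{thm:tv} and~\ref{thm:tf} that involve these estimators are at least $1$. By Lemma~\ref{lem:tuning}, it is enough to prove these theorems for each deterministic $\lambda$. The case $\lambda=\infty$ is immediate, because the fit has one piece. We assume $\lambda<\infty$.

\subsection{Proof of Theorem~\ref{thm:tf}}

Let $\hat\theta=\hat\theta^{(r)}_{\tf,\lambda}$, let $\mathcal R$ be its risk, and let $\hat k=\|\Delta^{(r)}\hat\theta\|_0+r$. The formula of \cite{TT} (see also \cite{Tib}) states that
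\[
\E\ip{Z}{\hat\theta}=\E\hat k .
\]
For $A\subset\{1,\dots,n-r\}$, let $O_A$ project onto the span of $\theta^*$ and all $\theta$ such that $\Delta^{(r)}\theta$ is supported in $A$. This space has dimension at most $|A|+r+1$. Recall that $\PP(\chi^2_j>2j+3x)\le e^{-x}$. A union bound gives a random variable $Y\ge0$ with $\E Y\le C$ such that
\[
\|O_AZ\|^2\le C(|A|+r)\log n+Y\qquad\text{for all }A.
\]
Take $A$ to be the support of $\Delta^{(r)}\hat\theta$. By Cauchy--Schwarz,
\[
\E\hat k=\E\ip{O_AZ}{\hat\theta-\theta^*}\le\big(C\,\mathcal R\,\E\hat k\,\log n\big)^{1/2},
\]
so $\E\hat k\le C\mathcal R\log n$. We have $k^{(r-1)}_{\hier}(\hat\theta)\le\hat k$. Each breakpoint can be reached by $\lceil\log_2n\rceil$ dyadic cuts, so $k^{(r-1)}_{\rdp}(\hat\theta)\le C\hat k\log n$. Now bound the infimum in \eqref{eq:oracle} by its value at $\theta=\hat\theta$ and take expectations. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

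Write
\[
u=\hat\theta_{\tv,\lambda},\qquad \xi=y-u,\qquad E_t=\{u>t\},\qquad E_t^*=\{\theta^*>t\}.
\]
The \emph{local risk} on a set $S$ is $\mu(S)=\E\|u-\theta^*\|_S^2$, and $\mathcal R=\mu(L_{2,n})\ge1$.

We use some standard facts about level sets of TVD (see \cite{CD}). The optimality conditions give numbers $p_e$ such that for all arrays $f$ and all $t$,
\begin{equation}\label{eq:kkt}
\ip{\xi}{f}=\sum_ep_e\nabla_ef,\qquad |p_e|\le\lambda,\qquad p_e\nabla_e\I_{E_t}=\lambda|\nabla_e\I_{E_t}| .
\end{equation}
Hence
\begin{equation}\label{eq:sub}
\ip{\xi}{f-\I_{E_t}}\le\lambda\big(\TV(f)-\TV(\I_{E_t})\big).
\end{equation}
The map $y\mapsto u$ preserves order. Indeed, for two data sets \eqref{eq:kkt} gives $\ip{\xi-\xi'}{(u-u')_+}\ge0$, and if $y\le y'$ this forces $(u-u')_+=0$. We also have
\[
\TV(f\vee g)+\TV(f\wedge g)\le\TV(f)+\TV(g).
\]
Finally,
\begin{equation}\label{eq:layer}
\int_\R|(E_t\triangle E_t^*)\cap S|\,dt=\sum_{v\in S}|u_v-\theta^*_v|\le|S|^{1/2}\|u-\theta^*\|_S .
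\end{equation}

Put $M=C_0(\log n)^{5/2}$, where the absolute constant $C_0$ is large compared with all the constants $C$ below. We will prove $\Phi(\theta^*)\le M^C\mathcal R$, treating $\lambda\ge M^{20}$ and $\lambda<M^{20}$ separately. Together with Lemma~\ref{lem:tuning} and \eqref{eq:oracle}, this proves the theorem.

\subsubsection{A tree built from level curves}

Identify the lattice points with unit pixels tiling $[0,n]^2$. Let $\partial E_t$ be the set of unit segments that separate a pixel of $E_t$ from a pixel of its complement. Direct each segment so that $E_t$ is on its left. Join the segments into \emph{curves}, turning left wherever four segments meet. Curves do not cross themselves. An \emph{arc} is a consecutive part of a curve.

The \emph{curves of a rectangle} $Q$ are formed in the same way from the segments that separate two pixels of $Q$. Each is an arc that is closed or has both ends on the boundary of $Q$. Call it \emph{horizontal} if it joins the left and right sides of $Q$, and \emph{vertical} if it joins the top and bottom.

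A rectangle cannot have both a horizontal curve at some level $t$ and a vertical curve at some level $t'$. To see this, note that a curve at level $t$ has a side-connected chain of pixels with $u>t$ on its left. On its right it has a side-or-corner-connected chain with $u\le t$. A left-right chain of one kind and a top-bottom chain of the other kind share a pixel. So there would be a pixel with $u\le\min(t,t')$ and $u>\max(t,t')$.

Let $D$ be a dyadic rectangle, that is, a product of dyadic intervals, of width $a$ and height $b$. Say that a level $t$ is \emph{active} in $D$ if at least one of the following holds.
\begin{enumerate}
\item[(i)] Some arc of $\partial E_t$ has a bounding box that meets $D$, with width in $[a,2a]$ and height in $[b,2b]$.
\item[(ii)] $a=n$ and $D$ has a horizontal curve at level $t$.
\item[(iii)] $b=n$ and $D$ has a vertical curve at level $t$.
\end{enumerate}
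Let $m(D)$ be the Lebesgue measure of the set of active levels, and define
\[
\mathcal K(u)=\sum_{D\text{ dyadic}}\min\{1,\ m(D)^2|D|\}.
\]

\begin{proposition}\label{prop:tree}
For every array $u$ there is an array $\theta$ such that
\[
\|\theta-u\|^2+k^{(0)}_{\rdp}(\theta)\le1+C(\log n)^2\,\mathcal K(u).
\]
\end{proposition}

\begin{proof}
Grow a dyadic tree from the whole square. Stop at a node $Q$ if $u$ is constant on $Q$, or if $\sum_{D\subset Q}\min\{1,m(D)^2|D|\}<1$. Otherwise, halve the height of $Q$ if $Q$ has a horizontal curve at some level, and halve its width if it has none. The side being halved has length at least two.

At each depth at most $\mathcal K(u)$ nodes are split. So there are at most $1+2\mathcal K(u)\log_2n$ leaves.

\emph{Claim.} Let $v,v'$ be pixels in one row or one column of a node $Q$. Every $t$ strictly between $u_v$ and $u_{v'}$ is active in some dyadic $D\subset Q$ that contains $v$ or $v'$.

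Write $Q=I\times J$ and suppose that $v,v'$ share a column. If $|I|<n$, let $Q^+$ be the last ancestor whose width was halved. It has width $2|I|$ and no horizontal curve. If $|I|=n$, let $Q^+=Q$. Some curve $\gamma$ of $Q^+$ at level $t$ has an odd number of segments in the column between $v$ and $v'$. There are three cases.

\begin{itemize}
\item The height of $\gamma$ is at least $|J|$. Extend one of these segments to a sub-arc of height exactly $|J|$. Its width lies in $[1,2|I|]$. Then (i) holds for $D=I'\times J$, with a suitable dyadic $I'\subset I$ containing the column.

\item The height of $\gamma$ is less than $|J|$ and its bounding box contains $v$ or $v'$. Then (i) holds for a suitable $D\subset Q$ containing that pixel.

\item The bounding box contains neither pixel. Then $\gamma$ lies between the rows of $v$ and $v'$, so it avoids the top and bottom of $Q^+$. It crosses the column an odd number of times, so it is a horizontal curve of $Q^+$. Hence $|I|=n$, and (ii) holds for $D=Q$.
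\end{itemize}

The argument for rows is the same, because a node whose height was halved has no vertical curve. This proves the claim.

On a leaf $Q$, put $g=\sum_{D\subset Q}m(D)\I_D$. By the claim, $|u_v-u_{v'}|\le g(v)+g(v')$ whenever $v,v'$ share a row or a column. Any two pixels of $Q$ are linked by a move in a row followed by a move in a column. With $\bar u_Q$ the mean of $u$ on $Q$, we get
\[
\|u-\bar u_Q\|_Q^2=\frac1{2|Q|}\sum_{v,v'\in Q}(u_v-u_{v'})^2\le C\|g\|_Q^2\le C(\log n)^2\sum_{D\subset Q}m(D)^2|D| .
\]
The last step uses that a pixel lies in $(1+\log_2n)^2$ dyadic rectangles. If $u$ is not constant on the leaf, every term of the last sum is less than $1$. Take $\theta=\bar u_Q$ on each leaf and sum.
\end{proof}

\subsubsection{Large tuning parameters}

Let $D^*$ be the concentric ninefold enlargement of $D$, intersected with the square.

\begin{proposition}\label{prop:large}
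If $\lambda\ge M^{20}$, then every dyadic rectangle $D$ satisfies
\[
\E\min\{1,\ m(D)^2|D|\}\le M^C\mu(D^*)+n^{-3}.
\]
\end{proposition}

There are at most $4n^2$ dyadic rectangles, and each pixel lies in at most $C(\log n)^2$ of the sets $D^*$. So the proposition gives $\E\mathcal K(u)\le M^C\mathcal R$. Proposition~\ref{prop:tree} gives
\[
\Phi(\theta^*)\le2\|u-\theta^*\|^2+2+C(\log n)^2\mathcal K(u).
\]
Taking expectations yields $\Phi(\theta^*)\le M^C\mathcal R$ for $\lambda\ge M^{20}$.

\begin{proof}[Proof of Proposition~\ref{prop:large}]
By symmetry assume $b\le a$. If $b\ge n/4$, then $D^*$ is the whole square and $\mu(D^*)\ge1$. So assume $b\le n/8$. In particular, (iii) does not occur. Set
\[
\delta=M^{-7},\qquad \eta=M^{-16},\qquad \rho=2(\eta ab)^{1/2}.
\]
Call $D$ \emph{flat} if $a=n$ or $a>10^6\lambda^2b$.

\medskip\noindent\emph{Step 1: walks and templates.}
For a directed walk $\gamma$ along sides of pixels, let $|\gamma|$ be the number of its steps that are not on the boundary of $[0,n]^2$. Given a horizontal \emph{base line}, define an integer array $W_\gamma$ as follows. Each eastward step contributes
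\[
\I\{\text{pixel is above the step}\}-\I\{\text{pixel is above the base line}\}
\]
to the pixels of its column. Each westward step contributes the negative of this.

If $\gamma$ and $\tilde\gamma$ have the same endpoints, then $W_{\tilde\gamma}-W_\gamma$ is the winding number of the closed walk $\tilde\gamma-\gamma$. So if $\gamma$ is an arc of $\partial E_t$, then
\begin{equation}\label{eq:replace}
\TV(\I_{E_t}+W_{\tilde\gamma}-W_\gamma)-\TV(\I_{E_t})\le|\tilde\gamma|-|\gamma| .
\end{equation}

A \emph{template} consists of the following nonrandom objects.
\begin{itemize}
\item A rectangle $R$ meeting $D$, of width $\ell_1\in[a,2a]$ and height $\ell_2\in[b,2b]$.
\item A base line, which is the top or bottom side of $R$.
\item Two vertices $A,B$ on the boundary of $R$.
\item An array $f_0=(\I_{E_t^*}-c_0)\I_{R'}$. Here $t\in\R$, $c_0\in\{0,1\}$, and $R'$ is the part of $R$ between the abscissae of $A$ and $B$.
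\end{itemize}
If $D$ is flat, we require $A$ and $B$ to lie on opposite vertical sides of $R$. If $D$ is not flat, we require one of them to lie on the base line and the other on a vertical side, and we require $|\sum_vf_0(v)|\ge ab/5$.

The \emph{class} of the template is the set of walks from $A$ to $B$ in $R$ that repeat no segment, have no step on the boundary of $[0,n]^2$, and satisfy $\|W_\gamma-f_0\|\le\rho$. If $D$ is not flat, its walks must also have at most $3a$ horizontal steps and at most $M^3b$ vertical steps. We discard templates whose class is empty. The set $E_t^*$ takes at most $N+1$ values, so there are at most $n^C$ templates.

\medskip\noindent\emph{Step 2: an accurate active level belongs to a template.}
Let $\Xi$ be as in Lemma~\ref{lem:noise}. Suppose that $\Xi\le M$ and $\|u-\theta^*\|_{D^*}\le1/10$. Suppose also that $t$ is active and $|(E_t\triangle E_t^*)\cap D^*|\le\eta ab$. We show that some arc of $\partial E_t$ lies in the class of a template.

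In case (i), let $R$ be the bounding box of the given arc and put $X=|\partial E_t\cap R|-\ell_1-\ell_2$. In case (ii), let $R=D$ and put $X=|\partial E_t\cap R|-\ell_1$. Segments on the sides of $R$ are counted. In both cases $X\ge0$, and $\partial E_t\cap R$ has at most $\ell_1+X$ horizontal and $\ell_2+X$ vertical segments.

Apply \eqref{eq:kkt} to $f=(2\I_{E_t}-1)\I_R$. A segment of $\partial E_t$ inside $R$ contributes $2\lambda$. A segment on a side of $R$ contributes $\lambda$ if it belongs to $\partial E_t$, and at least $-\lambda$ otherwise. Sides on the boundary of the square contribute nothing. Thus $\ip{\xi}{f}\ge2\lambda X$. Since $\xi=Z+\theta^*-u$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:excess}
\lambda X\le5M\sqrt{(a+X)(b+X)} .
\end{equation}
As $b\le a$, it follows that $X\le10Ma/\lambda\le\eta a/18$. If $D$ is not flat, \eqref{eq:excess} also gives $X\le CM\sqrt{b(b+X)}$, so $X\le CM^2b$. The bounds on the numbers of steps therefore hold for every arc in $R$.

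We now choose a sub-arc $\gamma$ of the given arc. Take points $P_1,P_2$ of the arc on the two vertical sides of $R$. If $D$ is flat, let $\gamma$ be the part between them, and use either base line.

If $D$ is not flat, we are in case (i), so the arc also touches both horizontal sides. The signed areas between the part from $P_1$ to $P_2$ and these two sides differ by $|R|$. Choose as base line a side for which the signed area has absolute value at least $|R|/2$. Let $V$ be a point of the arc on that side. Signed areas are additive along the arc. So the part $\gamma$ between $V$ and one of $P_1,P_2$ satisfies $|\sum_vW_\gamma(v)|\ge ab/4$.

In both cases $\gamma$ does not cross itself and has its ends on the boundary of $R$. Close it up just outside $R$. The resulting loop has winding numbers in $\{0,\pm1\}$, and hence $|W_\gamma|\le2$.

All but at most $X$ columns of $R$ contain exactly one horizontal segment of $\partial E_t\cap R$. By parity, this segment belongs to $\gamma$ exactly when the column is in $R'$, and it is then directed from $A$ toward $B$. On these columns $W_\gamma=(\I_{E_t}-c_0)\I_{R'}$, where $c_0\in\{0,1\}$ depends only on that direction and on the base line. Therefore
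\[
\|W_\gamma-f_0\|\le(18bX)^{1/2}+(\eta ab)^{1/2}\le\rho .
\]
The array $W_\gamma-f_0$ has integer entries, so its $\ell_1$ norm is at most $\rho^2$. If $D$ is not flat, this gives $|\sum_v f_0(v)|\ge ab/4-\rho^2\ge ab/5$. Step 2 is proved.

\medskip\noindent\emph{Step 3: moving a template.}
Fix a template with class $\mathcal C$, and let
\[
G=\max_{\gamma\in\mathcal C}\big\{\ip{Z}{W_\gamma-f_0}-\lambda|\gamma|\big\}.
\]
We construct a map $\gamma\mapsto\gamma'$ on $\mathcal C$ that keeps the endpoints and satisfies $W_{\gamma'}=TW_\gamma$. Here $T$ is a nonrandom operation that deletes some entries of an array on $R$, moves the others to distinct pixels of $D^*$, and adds a fixed array. In particular $\|W_{\gamma'}-Tf_0\|\le\rho$. Put
\[
W_0=Tf_0-f_0,\qquad G'=\max_{\gamma\in\mathcal C}\big\{\ip{Z}{W_{\gamma'}-Tf_0}-\lambda|\gamma'|\big\}.
\]
The construction will satisfy
\begin{equation}\label{eq:move}
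\|W_0\|^2\ge\delta ab/20,\qquad \E G'\ge\E G-\|W_0\|/100 .
\end{equation}

\emph{If $D$ is flat,} translate $\gamma$ vertically by $b$, and reconnect it to $A$ and $B$ by vertical paths. Since $b\le n/8$, one of the two directions keeps $R$ inside the square. Then $T$ translates the array and adds $\pm1$ on a rectangle of area $\ell_1b$. As $W_0$ has integer entries,
\[
\|W_0\|^2\ge\Big|\sum_vW_0(v)\Big|\ge ab .
\]
If $a=n$, the connecting paths lie on the boundary of the square and cost nothing. Otherwise they cost at most $2\lambda b\le(ab)^{1/2}/500$. The noise is invariant in law under translation, so \eqref{eq:move} follows.

\emph{If $D$ is not flat,} let $\gamma^*$ be a maximizer in $G$ and put $g_v=\E[Z_vW_{\gamma^*}(v)]$. The array $W_{\gamma^*}-f_0$ is a subgradient of the convex function $Z\mapsto G$. So $W_{\gamma^*}(v)$ is nondecreasing in $Z_v$, and $g_v\ge0$. By Lemma~\ref{lem:noise} and the bounds on the numbers of steps,
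\[
\sum_vg_v\le\E\Xi\cdot\big(5a\,(M^3+2)b\big)^{1/2}\le M^3(ab)^{1/2}.
\]

Let $w=\lceil\delta a\rceil$. Divide $R'$ into at most $2a/w$ blocks of $w$ consecutive columns, leaving at most $\delta a$ columns over. The array $f_0$ has constant sign, is bounded by $1$, and has mass $\sum_v|f_0(v)|\ge ab/5$. The leftover columns carry mass at most $2\delta ab$. The blocks of mass less than $wb/20$ carry at most $ab/10$ in total. Each block has mass at most $2wb$, so at least $a/(40w)$ blocks have mass at least $wb/20$. Among them is a block $K$ with
\[
\sum_{v\in K}g_v\le40\,\frac wa\,M^3(ab)^{1/2}=40M^3\Big(\frac wa\Big)^{1/2}(wb)^{1/2}.
\]
If $\delta a\ge1$, the right side is at most $CM^{-1/2}(wb)^{1/2}$. If $\delta a<1$, then $ab<M^{14}$ and $\rho<1$. In that case $W_\gamma=f_0$ for all $\gamma\in\mathcal C$, and every $g_v$ is zero.

Suppose that the endpoint $V$ on the base line lies to the left of the other endpoint; the other case is symmetric. Let $K$ occupy the abscissae $[x_0,x_0+w]$. Change the abscissa $x$ of each vertex of $\gamma$ to
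\[
\phi(x)=\max\{x,\ \min(x+w,\ x_0+w)\}.
\]
Then reconnect the walk to $V$ by $w$ steps along the base line. At least $w$ steps have been collapsed, so $|\gamma'|\le|\gamma|$.

The operation $T$ deletes the entries in $K$ and shifts those to its left by $w$. Hence
\[
\|W_0\|^2\ge\Big|\sum_{v\in K}f_0(v)\Big|\ge wb/20 .
\]
After relabelling the noise variables,
\[
\E G'\ge\E\max_{\gamma\in\mathcal C}\big\{\ip{Z}{(W_\gamma-f_0)\I_{K^c}}-\lambda|\gamma|\big\}\ge\E G-\sum_{v\in K}g_v .
\]
This proves \eqref{eq:move}.

\medskip\noindent\emph{Step 4: a small family of perturbations.}
Each $W_0$ is a sum of at most four arrays of the form $\pm\I_{S\cap R''}$, possibly translated by $(\pm w,0)$ or $(0,\pm b)$. Here $R''\subset D^*$ is a rectangle, and $S$ is some $E_t^*$, its complement, or the whole square. Up to a symmetric difference of $c\eta ab$ pixels, there are $M^C$ choices of $R''$. The same is true of $S\cap D^*$, because the sets $E_t^*$ are nested. We can therefore fix a family of at most $M^C$ arrays supported in $D^*$, and assign to each template a member $\overline W$ with $\|\overline W-W_0\|\le\rho$.

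Write
\[
\overline W\vee0=\alpha_+h^+,\qquad \overline W\wedge0=\alpha_-h^-,
\]
with $\alpha_\pm\ge0$ and unit vectors $h^+\ge0$ and $h^-\le0$. If $\alpha_\pm=0$, choose any unit vector of the required sign. Let $\mathcal H$ be the set of all these unit vectors, so that $|\mathcal H|\le M^C$.

Let $\psi$ be the increasing map that sends the standard Gaussian law to its conditional law on $[1,\infty)$. Then $\psi(z)\ge\max(z,1)$. For $h\in\mathcal H$ define
\[
\zeta_h=\ip{Z}{h},\qquad Z^h=Z+(\psi(\zeta_h)-\zeta_h)\,h ,
\]
and let $u^h$ be the TVD estimate for the data $\theta^*+Z^h$. The law of $Z^h$ has density at most $7$ with respect to the law of $Z$. Hence
\begin{equation}\label{eq:tilt}
\E\|u^h-\theta^*\|^2_{D^*}\le7\mu(D^*).
\end{equation}

Let $\Omega$ be the event on which $\Xi\le M$, all $|\zeta_h|\le M$, and every template satisfies
\[
|G-\E G|\le M\rho,\qquad|G'-\E G'|\le M\rho,\qquad|\ip{Z}{\overline W-W_0}|\le M\rho .
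\]
The last three conditions concern $\rho$-Lipschitz functions of $Z$. Gaussian concentration, Lemma~\ref{lem:noise} and a union bound give $\PP(\Omega^c)\le n^{-3}$.

\medskip\noindent\emph{Step 5: an active level is inaccurate for some perturbation.}
Let $\mathcal U=\{u\}\cup\{u^h:h\in\mathcal H\}$. Work on $\Omega$, and suppose that $\|u'-\theta^*\|_{D^*}\le1/10$ for all $u'\in\mathcal U$. We claim that for every active $t$,
\begin{equation}\label{eq:inacc}
|(\{u'>t\}\triangle E_t^*)\cap D^*|>\eta ab\qquad\text{for some }u'\in\mathcal U .
\end{equation}

Suppose not, and write $E=E_t$. By Step 2, an arc $\gamma$ of $\partial E$ lies in the class of a template. Let $\tilde\gamma$ be the moved walk that attains $G'$, and put $W=W_{\tilde\gamma}-W_\gamma$. Then $\|W-W_0\|\le2\rho$. Write $\zeta_\pm$, $Z^\pm$, $u^\pm$, $\xi^\pm$ and $E^\pm=\{u^\pm>t\}$ for the objects associated with the two vectors $h^\pm$ of this template. On $\Omega$, \eqref{eq:move} gives
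\begin{equation}\label{eq:lower}
\ip{Z}{W}-\lambda(|\tilde\gamma|-|\gamma|)\ge\sum_\pm\alpha_\pm\zeta_\pm-\frac{\|W_0\|}{100}-3M\rho .
\end{equation}

Since TVD preserves order, $E^-\subset E\subset E^+$. Put $F=\I_E+W$ and define
\[
F_+=F\vee\I_{E^+},\qquad F_-=F\wedge\I_{E^-},\qquad F_0=(F\wedge\I_{E^+})\vee\I_{E^-},\qquad U_\pm=F_\pm-\I_{E^\pm}.
\]
Then $F_0-\I_E=W-U_+-U_-$. Two applications of submodularity give
\[
\TV(F_+)+\TV(F_0)+\TV(F_-)\le\TV(F)+\TV(\I_{E^+})+\TV(\I_{E^-}).
\]
Apply \eqref{eq:sub} to $u^+,u,u^-$ with the arrays $F_+,F_0,F_-$ respectively. Adding the three inequalities and using \eqref{eq:replace}, we get
\[
\ip{\xi}{W}+\sum_\pm\ip{\xi^\pm-\xi}{U_\pm}\le\lambda(|\tilde\gamma|-|\gamma|).
\]
Here
\[
U_+=(W-\I_{E^+\setminus E})\vee0,\qquad U_-=(W+\I_{E\setminus E^-})\wedge0 .
\]
Both are supported in $D^*$ and have norm at most $\|W\|$. Each residual is within $1/10$ of its noise on $D^*$, so
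\begin{equation}\label{eq:upper}
\ip{Z}{W}-\lambda(|\tilde\gamma|-|\gamma|)+\sum_\pm\ip{Z^\pm-Z}{U_\pm}\le\frac{\|W\|}2 .
\end{equation}

Because \eqref{eq:inacc} fails, $|(E^\pm\triangle E)\cap D^*|\le2\eta ab$. Together with $\|W-\overline W\|\le3\rho$, this gives $\|U_\pm-\alpha_\pm h^\pm\|\le4\rho$. Also $\ip{h^\pm}{U_\pm}\ge0$ and $\psi\ge1$. Hence
\[
\ip{Z^\pm-Z}{U_\pm}\ge(1-\zeta_\pm)\ip{h^\pm}{U_\pm}\ge(1-\zeta_\pm)\alpha_\pm-8M\rho .
\]
Insert this and \eqref{eq:lower} into \eqref{eq:upper}. The terms in $\zeta_\pm$ cancel, leaving
\[
\|W_0\|-\rho\le\|\overline W\|\le\alpha_++\alpha_-\le0.51\,\|W_0\|+CM\rho .
\]
But \eqref{eq:move} gives $\rho\le CM^{-9/2}\|W_0\|$. This contradiction proves \eqref{eq:inacc}.

\medskip\noindent\emph{Step 6: conclusion.}
Under the assumptions of Step 5, integrate \eqref{eq:inacc} over the active levels and use \eqref{eq:layer}. This gives
\[
m(D)\,\eta ab\le9(ab)^{1/2}\sum_{u'\in\mathcal U}\|u'-\theta^*\|_{D^*}.
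\]
Therefore
\[
\min\{1,\ m(D)^2ab\}\le M^C\sum_{u'\in\mathcal U}\|u'-\theta^*\|^2_{D^*}.
\]
This inequality is trivial if some $\|u'-\theta^*\|_{D^*}$ exceeds $1/10$, so it holds on all of $\Omega$. Take expectations and use \eqref{eq:tilt}.
\end{proof}

\subsubsection{Small tuning parameters}

Now let $\lambda<\Lambda:=M^{20}$. Put $q=\lceil100\Lambda^2\rceil$. Let $S^\sharp$ be the set of pixels within sup-distance $q+1$ of a set $S$. Call $S$ \emph{light} if $\mu(S^\sharp)\le10^{-3}$, and define
\[
\nu_t(S)=\E|(E_t\triangle E_t^*)\cap S^\sharp| .
\]

\begin{lemma}\label{lem:pixel}
If $\{v\}$ is light and $v$ borders a segment of $\partial E_t^*$, then $\nu_t(\{v\})\ge1/20$.
\end{lemma}

\begin{proof}
Suppose not. With probability more than $0.9$, the sets $E_t$ and $E_t^*$ then agree on $\{v\}^\sharp$, and $\|u-\theta^*\|_{\{v\}^\sharp}\le1/2$.

Let $A$ be a nonempty set within distance $q$ of $v$ that is contained in $E_t^*$ or in its complement. Put
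\[
f=\I_{E_t^*\triangle A}-\I_{E_t^*}=\pm\I_A,\qquad \kappa(A)=\TV(\I_{E_t^*\triangle A})-\TV(\I_{E_t^*}).
\]
With probability more than $0.15$ we have $\ip{Z}{f}\ge|A|^{1/2}$. On the intersection of the two events, \eqref{eq:sub} gives
\begin{equation}\label{eq:flip}
|A|^{1/2}/2\le\lambda\,\kappa(A).
\end{equation}
This inequality is nonrandom, so it holds for every such $A$.

Say the segment is horizontal. In the two rows that it separates, consider the maximal run of consecutive columns around $v$ on which $E_t^*$ has the same pattern. There are three cases.
\begin{itemize}
\item The run has at least $q$ columns. Take $A$ to be $q$ consecutive pixels of the run, in the row of $v$ and including $v$. Then $\kappa(A)\le2$.
\item The run is shorter, but spans the square. Take $A$ to be the row of $v$. Then $\kappa(A)\le0$.
\item The run is shorter and has an end inside the square. One of the two pixels at that end has two neighbours of the opposite type. Take $A$ to be this pixel. Then $\kappa(A)\le0$.
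\end{itemize}
Each case contradicts \eqref{eq:flip}.
\end{proof}

\begin{lemma}\label{lem:square}
Let $Q$ be a light dyadic square of side $\ell$. If $1/8\le|E_t^*\cap Q|/\ell^2\le7/8$, then $\nu_t(Q)\ge\ell^2/\Lambda^8$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_t(Q)$ and suppose that $\nu<\ell^2/\Lambda^8$. By Lemma~\ref{lem:pixel}, $\nu\ge1/20$, so $\ell\ge\Lambda^4/5$. By the same lemma, the number of pixels of $Q$ that border $\partial E_t^*$ is at most
\[
\beta:=20(2q+3)^2\nu .
\]
Note that $\Lambda^4\nu\le\beta\le C\ell^2/\Lambda^4$.

Let $s=\lfloor\ell/M\rfloor$ and $Q_0=Q$. Obtain $Q_{j+1}$ from $Q_j$ by removing a margin of width $2^{j+1}+s$. Fix a unit coordinate vector $\mathbf e$, and let $B_j$ be the set of pixels $v$ such that $\I_{E_t^*}(v)\ne\I_{E_t^*}(v-2^j\mathbf e)$. We prove by induction that
\begin{equation}\label{eq:ind}
|B_j\cap Q_j|\le\beta\qquad\text{whenever }2^j\le\ell/2^{10}.
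\end{equation}
The case $j=0$ was just shown.

For the inductive step, let $w=2^{j+1}\mathbf e$, and let $Q'$ be $Q_j$ with a margin of width $2^{j+1}$ removed. The hypothesis gives $|B_{j+1}\cap Q'|\le2\beta$. Choose a cutoff $0\le\chi\le1$ with increments at most $1/s$, equal to $1$ on $Q_{j+1}$, and equal to $0$ on the outer layer of $Q'$ and beyond. On $Q'$ put
\[
f_0=\I_{E_t^*}-\I_{E_t^*+w}.
\]
If $\chi f_0=0$ there is nothing to prove. Otherwise let $h=-\chi f_0/\|\chi f_0\|$.

Let $u'$ be the TVD estimate for the data $y+h$. Extend $Z$ to an independent Gaussian field on $\Z^2$. Let $\tilde u$ be the TVD estimate on the translated square $L_{2,n}+w$ for the data $\theta^*(\cdot-w)+Z$. In law, $\tilde u$ is a translate of $u$.

By Markov's inequality, with probability at least $0.97$,
\[
\|u-\theta^*\|_Q\le1/4\qquad\text{and}\qquad|(E_t\triangle E_t^*)\cap Q|\le100\nu .
\]
Since $\|h\|=1$, Cauchy--Schwarz gives $\PP(y+h\in\mathcal A)\le2\,\PP(y\in\mathcal A)^{1/2}$ for every measurable $\mathcal A$. So with positive probability these bounds hold for $u'$, and their translates hold for $\tilde u$. Fix such an outcome and let
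\[
f=\I\{u'>t\}-\I\{\tilde u>t\}.
\]
Because $Q'\subset Q\cap(Q+w)$, we have
\[
\|f-f_0\|_{Q'}\le C\nu^{1/2},\qquad\sum_{v\in Q'}|f(v)|\le C\beta,\qquad\|\xi'-\tilde\xi-h\|_{Q'}\le1/2 .
\]

By \eqref{eq:kkt}, $(p'_e-\tilde p_e)\nabla_ef\ge0$ on every edge of $Q'$. The product rule for $\nabla_e(\chi f)$ therefore gives the first inequality in
\[
-\frac{C\lambda\beta}{s}\le\ip{\xi'-\tilde\xi}{\chi f}\le\ip{h}{\chi f}+\frac{\|\chi f\|}2\le-\frac{\|\chi f_0\|}2+C\nu^{1/2}.
\]
It follows that
\[
|B_{j+1}\cap Q_{j+1}|^{1/2}\le\|\chi f_0\|\le\frac{C\lambda\beta}s+C\nu^{1/2}\le\Big(\frac{CM}{\Lambda}+\frac C{\Lambda^2}\Big)\beta^{1/2}\le\beta^{1/2}.
\]
This proves \eqref{eq:ind}, for both coordinate directions.

The last square $Q^\circ$ in the sequence is $Q$ minus a margin of width at most $\ell/100$. It therefore contains at least $c\ell^4$ pairs of pixels with exactly one member in $E_t^*$. Every displacement within $Q^\circ$ is a sum of at most $C\log n$ of the shifts in \eqref{eq:ind} and their negatives, taken along a monotone path. So each of the at most $4\ell^2$ displacements accounts for at most $C\beta\log n$ such pairs. Hence
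\[
c\ell^4\le C\ell^2\beta\log n\le C\ell^4\Lambda^{-4}\log n,
\]
a contradiction.
\end{proof}

We now finish the proof of Theorem~\ref{thm:tv}. Let $\med(Q)$ be a median of $\theta^*$ on $Q$. Let $Q$ be a light dyadic square and $Q'$ one of its four quarters. Every $t$ strictly between $\med(Q)$ and $\med(Q')$ satisfies the hypothesis of Lemma~\ref{lem:square}. Integrating over these $t$, and using \eqref{eq:layer} and $|Q^\sharp|\le M^C|Q|$, gives
\begin{equation}\label{eq:med}
|Q|\,\big(\med(Q)-\med(Q')\big)^2\le M^C\mu(Q^\sharp).
\end{equation}

Starting from the whole square, divide a square into quarters unless it is light or is a single pixel. The result is a recursive dyadic partition. The sum of $\mu(Q^\sharp)$ over all dyadic squares is at most $M^C\mathcal R$. So the partition has at most $M^C\mathcal R$ cells.

Let $\theta=\med(Q)$ on each cell $Q$. For $v\in Q$, the difference $\theta^*_v-\med(Q)$ telescopes along the chain of dyadic squares from $Q$ down to $v$. If this chain is nontrivial, all its squares are light. Cauchy--Schwarz and \eqref{eq:med} give $\|\theta-\theta^*\|^2\le M^C\mathcal R$. Hence $\Phi(\theta^*)\le M^C\mathcal R$ for $\lambda<M^{20}$ as well. \qed

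\subsection{Proof of Corollary~\ref{cor:smooth}}

Here constants may depend on $f$ and $\sigma$, and we may assume that $n$ is large. On some subsquare with $N'\ge cN$ pixels, both partial derivatives of $f$ are bounded away from zero. A rectangle of $A$ pixels in this subsquare has a side of length at least $A^{1/2}$. The variation along that side shows that approximating $\theta^*$ by a constant on the rectangle has squared error at least $cA(A-1)/N$.

By Cauchy--Schwarz, any array with $k$ rectangular constant pieces has squared error at least $c(N'^2/k-N')/N$. Thus
\[
\Phi(\theta^*)\ge\min_k\{cN/k-C+ck\}\ge cN^{1/2}.
\]
Now apply \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

Since $k^{(0)}_{\rdp}(\theta^*)\le1+\lceil\log_2n\rceil$, the bound for Dyadic CART follows from \eqref{eq:oracle}.

For the lower bound, note that \eqref{eq:kkt} holds in every dimension. Let $H_i=\{x:x_1=i\}$ and $m=n^{d-1}$. If $\lambda\le1$, then $|\xi_v|\le2d$ for all $v$, so
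\[
\|u-\theta^*\|^2\ge S:=\sum_{v\in H_2}\min\{(|Z_v|-2d)_+^2,\ 1/8\}.
\]

Now let $\lambda>1$, and suppose that $\sum_{v\in H_1}Z_v\le0$ and $\|u-\theta^*\|^2\le m/8$. An edge from $v\in H_1$ to $v'\in H_2$ with $u_v\le u_{v'}$ contributes at least $1/2$ to the squared error. So there are at most $m/4$ such edges, and \eqref{eq:kkt} gives $\ip{\xi}{\I_{H_1}}\ge\lambda m/2>m/2$. On the other hand,
\[
\ip{\xi}{\I_{H_1}}\le m^{1/2}\|u-\theta^*\|\le m/\sqrt8 ,
\]
which is a contradiction.

Since $S\le m/8$, on the event $\{\sum_{v\in H_1}Z_v\le0\}$ the squared error is at least $S$ for every $\lambda$. This event has probability $1/2$ and is independent of $S$. Finally, $\E S\ge c_dm$. \qed

\section{Auxiliary Results}\label{sec:aux}

The first lemma is a two-directional form of the noise bound in \cite{HR}. Its proof uses the familiar control of Haar coefficients by variation (see \cite{CDPX}). Extend an array $f$ on $L_{2,n}$ by zero to $\Z^2$. Let $V_1(f)$ and $V_2(f)$ be the sums of its absolute differences in the two coordinate directions.

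\begin{lemma}\label{lem:noise}
Let $n$ be a power of two, and let
\[
\Xi=\sup_{f\ne0}\frac{|\ip{Z}{f}|}{\sqrt{V_1(f)V_2(f)}} .
\]
If $C_0$ is large enough, then $\E\Xi\le M$ and $\PP(\Xi>M)\le n^{-4}$.
\end{lemma}

\begin{proof}
The orthonormal tensor Haar basis splits into $(1+\log_2n)^2$ families. Within a family, the supports are $a\times b$ rectangles that tile the square.

Consider the inner product of a sequence with a $\pm1$ Haar function on an interval of length $a$. Its absolute value is at most $a$ times the variation of the sequence on that interval. For the constant function the same holds with the variation on $\Z$. Summing over one family, and arguing in each direction in turn, gives
\[
\sum_h|\ip{f}{h}|\le\min\big\{(a/b)^{1/2}V_1(f),\ (b/a)^{1/2}V_2(f)\big\}\le\sqrt{V_1(f)V_2(f)} .
\]
Hence $\Xi\le(1+\log_2n)^2\max_h|\ip{Z}{h}|$. The maximum is over $n^2$ standard Gaussian variables, and both claims follow.
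\end{proof}

\begin{lemma}\label{lem:tuning}
Let $\sigma=1$. Let $\hat\theta_\lambda$ be trend filtering of order $r$, or two dimensional TVD, in which case set $r=1$. Then
\[
\inf_\lambda\E\|\hat\theta_\lambda-\theta^*\|^2\le C_r\Big(\E\inf_\lambda\|\hat\theta_\lambda-\theta^*\|^2+\log N\Big).
\]
\end{lemma}

\begin{proof}
Write the penalty as $\lambda\|\Delta\theta\|_1$, and put $\ell_\lambda=\|\hat\theta_\lambda-\theta^*\|$. Adding the optimality conditions at two finite values of $\lambda$ gives
\[
\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|^2\le|\lambda-\lambda'|\,\|\Delta(\hat\theta_\lambda-\hat\theta_{\lambda'})\|_1 .
\]
So $\lambda\mapsto\ell_\lambda$ is $C_rN^{1/2}$-Lipschitz.

The smallest nonzero singular value of $\Delta$ is at least $n^{-r}$. The residual is orthogonal to the null space of $\Delta$, and
\[
\ip{y-\hat\theta_\lambda}{\hat\theta_\lambda}=\lambda\|\Delta\hat\theta_\lambda\|_1 .
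\]
Hence either $\hat\theta_\lambda=\hat\theta_\infty$ or $\|y-\hat\theta_\lambda\|\ge\lambda n^{-r}$. For $\lambda\ge N^{r+1}$, the second alternative implies $\ell_\lambda\ge N-\|Z\|$.

Let $\mathcal G=\{j/N:0\le j\le N^{r+2}\}\cup\{\infty\}$. Since $\ell_0=\|Z\|$, we obtain
\[
\min_{\lambda\in\mathcal G}\ell_\lambda\le\inf_\lambda\ell_\lambda+C_r+(2\|Z\|-N)_+ .
\]
The last term has bounded expectation. Each $\ell_\lambda$ is a $1$-Lipschitz function of $Z$. Gaussian concentration therefore gives
\[
\min_{\lambda\in\mathcal G}\E\ell_\lambda\le\E\min_{\lambda\in\mathcal G}\ell_\lambda+\sqrt{2\log|\mathcal G|},\qquad \E\ell_\lambda^2\le(\E\ell_\lambda)^2+1 .
\]
Combining these inequalities proves the lemma.
\end{proof}

\end{document}
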